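# Sharp Bounds on Violations of the Inverse H-Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean inductive entropy (posterior entropy) of $N$ hypotheses is studied when independent observations with finitely many outcomes are drawn from one of them. For equal a priori credibilities, Watanabe's inverse H-theorem says that the entropy calculated at the expected frequencies never increases. It is shown that the actual mean entropy can increase, and that the supremum of the sum of its increases is $(\tfrac12+o(1))\ln^2N$. Urns of white and black balls attain this value. If the credibilities may be unequal, the true hypothesis still receiving $1/N$, the supremum is asymptotically twice as large. An example with many outcomes shows the entropy passing from near zero to near its maximum a number of times proportional to $\ln N$, which is the largest possible order for the mean. The method also gives the sharp constant in a bound of Lattimore, Hutter and Sunehag on cumulative information gain.

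## 1. Introduction and methodological remarks

### • A. Two meanings of average behavior

Watanabe [1] measured the uncertainty about $N$ competing hypotheses by the entropy of their credibilities, that is, of their posterior probabilities. He replaced the observed frequencies in Bayes' formula by their expected values and proved that the resulting entropy is eventually nonincreasing. When the a priori credibilities are equal, it is nonincreasing from the first observation on [1, Section 6B]. He interpreted this curve as the average over many series of experiments.

The theorem is correct, but the entropy at the expected frequencies is not the expected entropy. Take an urn that is half white, and three equally credible hypotheses. Two say that it is half white, and the third that it is all white. Once a black ball has appeared, the entropy is $\ln 2$. After a long sequence of white balls it is nearly zero. The mean entropy therefore falls below $\ln2$ and climbs back toward that value.

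We ask how closely the true mean can be guaranteed to obey the inverse H-theorem. The violation is measured by the *total rise* $R$, the sum of all increases of the mean entropy from one observation to the next. Throughout, the observations are independent, have finitely many outcomes, and, except in Section 5E, obey one of the listed hypotheses.

### • B. Outline of results

For equal a priori credibilities, the supremum of $R$ is asymptotic to $\frac12\ln^2N$, whatever the number $n\ge2$ of outcomes. This is much larger than the whole range $\ln N$ of the entropy.

If the true hypothesis keeps the credibility $1/N$ and the others are weighted freely, the supremum is asymptotic to $\ln^2N$. Equality of the credibilities removes every rise from Watanabe's curve, but it only halves the worst total rise of the mean.

The rises need not be small. With a large set of outcomes, the entropy can collapse and recover almost completely on the order of $\ln N$ times. This happens both in the mean and in nearly every individual run.

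### • C. Relation to earlier work

If the true hypothesis is itself drawn from the a priori credibilities, the mean of any concave measure of uncertainty is nonincreasing. This goes back to Lindley and DeGroot [2].

Under a fixed true hypothesis, the mean credibility of that hypothesis is nondecreasing; see Francetich and Kreps [3]. Hart and Rinott [4] showed that the mean credibility of a false hypothesis can have many local maxima, even for coins. These results concern single credibilities and do not determine how far the entropy can rise.

The closest quantitative work known to me is that of Lattimore, Hutter and Sunehag [5, Section 3], who allow dependent observations. They study a different quantity $\Gamma$: the mean, under the truth, of the sum of the entropy decreases that the observer anticipates. For equal credibilities they prove $\Gamma\le6\ln^2N+14\ln N+8$, and they give an example with $\Gamma>\frac12\ln^2N-1$. We close this gap by showing that the correct constant for $\Gamma$ is $1$. Thus $R$ and $\Gamma$ have the same worst order but different constants.

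Several tools are borrowed. Relation (2.2) is Solomonoff's bound on prediction error [6]. The product used in Lemma 1 is in the spirit of Dubins' upcrossing inequality [7]. Coins whose biases accumulate geometrically at the true bias were used by Poland and Hutter [8] in a lower bound for minimum description length prediction. The polynomial curves of Section 5C are adapted from Watanabe's illustration of deductive inference [1, Section 2C].

### • D. Origin of the factor one half

Let $F$ be the mean of minus the logarithm of the credibility of the truth. It never increases, and it acts as a budget. While the entropy stays below a ceiling $C$, one unit of $F$ pays for a rise of at most about $C$.

With equal a priori credibilities, we show that the ceiling comes down together with $F$. This suggests the total $\int_0^{\ln N}F\,dF$. The difficulty is that the ceiling follows with a delay, during which most of the budget might be spent. Symmetry among the observations shows that little information is gained during such a delay. As a result, one unit of $F$ then pays for at most about $C/2$, which is enough to preserve the constant.

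## 2. Basic concepts

### • A. Definitions

Hypothesis $H_I$, $I=1,\dots,N$, gives probability $p_I(i)$ to outcome $i=1,\dots,n$. Zero probabilities and equivalent hypotheses are allowed. The data $i_1,i_2,\dots$ are independent and obey $H_1$. Their probability and expectation are written $P$ and $E$.

From positive a priori credibilities $q_0(I)$ we form

$$q_\nu(I)=\frac{q_{\nu-1}(I)\,p_I(i_\nu)}{\bar p_\nu(i_\nu)},\qquad \bar p_\nu(i)=\sum_Iq_{\nu-1}(I)\,p_I(i).$$

The inductive entropy and the information gained at step $\nu$ are

$$U_\nu=-\sum_Iq_\nu(I)\ln q_\nu(I),\qquad K_\nu=\sum_Iq_\nu(I)\ln\frac{q_\nu(I)}{q_{\nu-1}(I)}\ge0 .$$

Terms with $q_\nu(I)=0$ are omitted. For any process $X$, put

$$R_{s,t}(X)=\sum_{s<\nu\le t}\max(EX_\nu-EX_{\nu-1},\,0),\qquad R=R_{0,\infty}(U). \tag{2.1}$$

Note that $R_{s,t}(X+V)\le R_{s,t}(X)+R_{s,t}(V)$. We abbreviate

$$\Lambda=\ln N,\qquad \lambda=\ln\frac1{q_0(1)},\qquad h=\sqrt{\Lambda\ln\Lambda}.$$

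Wherever $h$ or an $O$-term occurs, $N$ is assumed to exceed a suitable absolute constant. The constants in $O$-terms are absolute.

### • B. Some consequences of Bayes' formula

Let $\bar P$ be the law of the data when the hypothesis is drawn from $q_0$. Write $\bar E$ for its expectation, and $\bar E_{\nu-1}$ for its conditional expectation given the first $\nu-1$ data. We have $P\le e^\lambda\bar P$.

Under $\bar P$, the next datum has distribution $\bar p_\nu$ and the vector $q_\nu$ is a martingale. Hence every concave function of $q_\nu$ is a $\bar P$-supermartingale. The anticipated information gain and its mean total are

$$g_\nu=\bar E_{\nu-1}K_\nu=U_{\nu-1}-\bar E_{\nu-1}U_\nu,\qquad \Gamma=\sum_{\nu\ge1}Eg_\nu .$$

On data of positive $P$-probability, define

$$L_\nu(I)=\prod_{r\le\nu}\frac{p_I(i_r)}{p_1(i_r)},\qquad Z_\nu=\frac1{q_\nu(1)}.$$

Put $F_\nu=E\ln Z_\nu$ and $d_\nu=F_{\nu-1}-F_\nu$. Since $Z_{\nu-1}/Z_\nu=p_1(i_\nu)/\bar p_\nu(i_\nu)$, the number $d_\nu$ is the mean relative entropy of $p_1$ with respect to $\bar p_\nu$. Therefore

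$$\lambda=F_0\ge F_1\ge\dots\ge0,\qquad \sum_\nu d_\nu\le\lambda . \tag{2.2}$$

If $Y$ is a positive function of the first $\nu$ data, then

$$E\ln Y\le d_\nu+E\ln\bar E_{\nu-1}Y. \tag{2.3}$$

Indeed, given the first $\nu-1$ data, Jensen's inequality gives

$$\sum_{i:\,p_1(i)>0}p_1(i)\ln\frac{Y(i)\bar p_\nu(i)}{p_1(i)}\le\ln\sum_i\bar p_\nu(i)Y(i),$$

and (2.3) follows on taking expectations.

## 3. Limits of the inverse H-theorem

### • A. Statement of theorems

The setting is that of Section 2A. Asymptotic statements refer to $N\to\infty$.

**Theorem 1.** *Let the a priori credibilities be equal. Uniformly in $n\ge2$, the supremum of $R$ over all lists of $N$ hypotheses on $n$ outcomes is*

$$\tfrac12\Lambda^2+O\big(\Lambda^{3/2}\sqrt{\ln\Lambda}\big). \tag{3.1}$$

*The lower bound is obtained with $N$ distinct urns, each containing both white and black balls.*

**Theorem 2.** *For arbitrary positive a priori credibilities,*

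$$R\le(\Lambda+1)\big(\lambda+\ln(\Lambda+1)\big). \tag{3.2}$$

*Suppose that $\lambda/\ln\Lambda\to\infty$ and $\ln\lambda=o(\Lambda)$. Then, for every $n\ge2$, the supremum of $R$ over lists and credibilities with $q_0(1)=e^{-\lambda}$ is $(1+o(1))\lambda\Lambda$. In particular, it is $(1+o(1))\Lambda^2$ when $q_0(1)=1/N$.*

For fixed $0<\varepsilon<\frac12$, a *rebound* of a sequence is a passage from a value at most $\varepsilon\Lambda$ to a later value at least $(1-\varepsilon)\Lambda$. Rebounds are counted over disjoint time intervals.

**Theorem 3.** *Let the a priori credibilities be equal. The sequence $EU_\nu$ has at most $(1+o(1))\Lambda/(2-4\varepsilon)$ rebounds. There is a constant $c_\varepsilon>0$ such that, for every large $N$, some list on a sufficiently large finite set of outcomes gives it at least $c_\varepsilon\Lambda$ rebounds. For this list, the individual sequence $U_\nu$ also has at least $c_\varepsilon\Lambda$ rebounds with probability $1-o(1)$.*

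**Theorem 4.** *The bound (3.2) also holds for $\Gamma$. For equal a priori credibilities, with the number of outcomes unrestricted, the supremum of $\Gamma$ is at least $\Lambda^2$. It is therefore $\Lambda^2+O(\Lambda\ln\Lambda)$.*

The upper bounds are proved in this section and the next, and the lower bounds in Section 5.

### • B. Rise of a bounded supermartingale

For $c>0$ and $x\ge0$, let

$$\kappa(x)=(x+1)e^{-x/c}. \tag{3.3}$$

Differentiation shows that $\kappa$ is nondecreasing for $x+1\le c$ and concave for $x+1\le2c$. Also $(\ln\kappa)'\ge-1/c$.

For a fixed set $A$ of steps, write $S_A(X)=\sum_{\nu\in A}(X_\nu-X_{\nu-1})$.

**Lemma 1.** *Let $X$ be a $\bar P$-supermartingale with values in $[0,C]$, and let $c=C+1$. For finite $s<t$,*

$$R_{s,t}(X)\le c\,(F_s-F_t+\ln c). \tag{3.4}$$

*Moreover, for every set of steps $A\subset(s,t]$ and every event $B$,*

$$E\big[|S_A(X)|\,1_B\big]\le c\,\big[(\lambda+\ln4c)P(B)+1\big]. \tag{3.5}$$

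*Proof.* For $s<\nu\le t$, put

$$Y_\nu=\frac{X_\nu+1}{X_{\nu-1}+1}\quad(\nu\in A),\qquad Y_\nu=\frac{\kappa(X_\nu)}{\kappa(X_{\nu-1})}\quad(\nu\notin A).$$

Since $\kappa$ is concave and nondecreasing on $[0,C]$, we have $\bar E_{\nu-1}Y_\nu\le1$ in both cases. Since $1\le\kappa\le c$ on that interval,

$$\prod_\nu Y_\nu=e^{S_A/c}\,\frac{\kappa(X_t)}{\kappa(X_s)}\ge\frac{e^{S_A/c}}c . \tag{3.6}$$

By (2.3), $E\ln Y_\nu\le d_\nu$. Taking logarithms in (3.6) gives $ES_A\le c(F_s-F_t+\ln c)$. Choosing for $A$ the steps at which $EX_\nu$ increases proves (3.4).

Taking $\bar E$ in (3.6) gives $\bar Ee^{S_A/c}\le c$, and hence $Ee^{S_A/c}\le ce^\lambda$. The same holds for the complement $A'$ of $A$ in $(s,t]$, and $-S_A\le S_{A'}+C$. Thus

$$Ee^{|S_A|/c}\le(1+e)ce^\lambda\le4ce^\lambda .$$

Now apply $x\le a+e^{x-a}$ with $x=|S_A|/c$ and $a=\lambda+\ln4c$, and integrate over $B$. ∎

### • C. Upper bounds in the second and fourth theorems

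Inequality (3.2) follows from (3.4) with $X=U$, $C=\Lambda$, $s=0$ and $t\to\infty$.

For $\Gamma$, take $Y=(U_\nu+1)/(U_{\nu-1}+1)$. Then

$$\ln\bar E_{\nu-1}Y=\ln\Big(1-\frac{g_\nu}{U_{\nu-1}+1}\Big)\le-\frac{g_\nu}{\Lambda+1}.$$

By (2.3),

$$\frac{Eg_\nu}{\Lambda+1}\le d_\nu+E\ln(U_{\nu-1}+1)-E\ln(U_\nu+1).$$

Summation gives $\Gamma\le(\Lambda+1)(\lambda+\ln(\Lambda+1))$.

Independence has not been used so far. Both bounds remain valid if each $p_I$ is a conditional distribution given the past, as in [5].

## 4. Equal a priori credibilities

In this section $q_0(I)=1/N$. Consequently $\lambda=\Lambda$, $Z_\nu=\sum_IL_\nu(I)$ and $q_\nu(I)=L_\nu(I)/Z_\nu$.

### • A. Information gained at one step

**Lemma 2.** *For $\nu\ge1$,*

$$EK_\nu=d_\nu+\frac{F_\nu-EU_\nu}{\nu}\le d_\nu+\frac\Lambda\nu . \tag{4.1}$$

*Proof.* We have

$$\ln Z_\nu-U_\nu=\sum_{r\le\nu}\sum_Iq_\nu(I)\ln\frac{p_I(i_r)}{p_1(i_r)}.$$

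The credibilities are symmetric functions of the data, so the $\nu$ terms of the outer sum have the same expectation. The term $r=\nu$ equals $K_\nu+\ln(Z_\nu/Z_{\nu-1})$, whose expectation is $EK_\nu-d_\nu$. ∎

### • B. Division of the entropy into two parts

Given a ceiling $C>0$, put $\eta=1/(e^C-1)$. For $0\le x\le1$, define

$$\phi(x)=x\ln\frac{1+\eta}{x+\eta},\qquad \psi(x)=-x\ln x-\phi(x)=x\ln\frac{x+\eta}{x(1+\eta)} .$$

Then

$$0\le\phi(x)\le Cx,\qquad 0\le\psi(x)\le\min(\eta,\,-x\ln x). \tag{4.2}$$

The second derivative $\phi''(x)=-(x+2\eta)/(x+\eta)^2$ lies between $-1/x$ and $0$, so both $\phi$ and $\psi$ are concave. Write

$$U_\nu=X_\nu+V_\nu,\qquad X_\nu=\sum_I\phi(q_\nu(I)),\qquad V_\nu=\sum_I\psi(q_\nu(I)). \tag{4.3}$$

Both parts are $\bar P$-supermartingales, with $0\le X_\nu\le C$ and $0\le V_\nu\le\Lambda$.

For this particular $X$, the coefficient in (3.4) can be halved at the cost of adding the information gained.

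**Lemma 3.** *For finite $s<t$,*

$$R_{s,t}(X)\le\frac{C+2}2\big(F_s-F_t+\ln(C+1)+2\big)+\sum_{s<\nu\le t}EK_\nu . \tag{4.4}$$

*Proof.* Fix a step $\nu$ and write $q=q_{\nu-1}(I)$, $q'=q_\nu(I)$. Sums run over the $I$ with $q>0$. Consider the tangent approximation to $X_\nu$,

$$\hat X=X_{\nu-1}+\sum\phi'(q)(q'-q)=\sum q'\ln\frac{1+\eta}{q+\eta}+\sum(q-q')\frac q{q+\eta}.$$

The first expression shows that $\bar E_{\nu-1}\hat X=X_{\nu-1}$. The second shows that $\hat X\le C+1$.

The difference $\hat X-X_\nu$ is a sum of gaps between a tangent of $\phi$ and its graph. These gaps are nonnegative. Because $\psi$ is concave, they are at most the corresponding gaps for $-x\ln x$, whose sum is $K_\nu$. Hence

$$0\le X_\nu\le\hat X\le X_\nu+K_\nu . \tag{4.5}$$

Take $c=(C+2)/2$ in (3.3). Then $\kappa$ is concave on $[0,C+1]$, so $\bar E_{\nu-1}\kappa(\hat X)\le\kappa(X_{\nu-1})$. By (4.5) and $(\ln\kappa)'\ge-1/c$, we also have $\ln\kappa(X_\nu)\le\ln\kappa(\hat X)+K_\nu/c$. Thus (2.3) gives

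$$E\ln\kappa(X_\nu)-E\ln\kappa(X_{\nu-1})\le d_\nu+EK_\nu/c . \tag{4.6}$$

Applying (2.3) to $X_\nu+1$ instead gives

$$E\ln\kappa(X_\nu)-E\ln\kappa(X_{\nu-1})+(EX_\nu-EX_{\nu-1})/c\le d_\nu . \tag{4.7}$$

Use (4.7) at the steps where $EX_\nu$ increases and (4.6) at the others, and add. Since $e^{-2}\le\kappa\le C+1$ on $[0,C]$, the result is (4.4). ∎

### • C. Descent of the ceiling

Put $m=\lceil\Lambda^3\rceil$. The next lemma says that, after $m\nu$ observations, a ceiling slightly above $F_\nu$ leaves little to the second part of (4.3).

**Lemma 4.** *Let $\nu\ge0$ and $C\ge F_\nu+\ln\Lambda+4$. For finite $t>s\ge m\nu$,*

$$R_{s,t}(V)\le3(F_s-F_t)+O(\Lambda). \tag{4.8}$$

*Proof.* The process

$$G_\mu=\sum_IL_\mu(I)^{1/m}$$

is a positive $P$-supermartingale, by Jensen's inequality. Divide the first $m\nu$ data into $m$ blocks of length $\nu$, and let $L^{b}(I)$ be the likelihood ratio of block $b$. Hölder's inequality gives

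$$\ln G_{m\nu}=\ln\sum_I\prod_{b=1}^mL^{b}(I)^{1/m}\le\frac1m\sum_{b=1}^m\ln\sum_IL^{b}(I).$$

The right side is the average of $m$ independent copies of $\ln Z_\nu$.

Since $Z_\nu\ge1$ and $EZ_\nu\le N$, the variable $\ln Z_\nu$ is nonnegative and satisfies $P(\ln Z_\nu>\Lambda+x)\le e^{-x}$. Its variance is therefore $O(\Lambda^2)$. By Chebyshev's inequality, $\ln G_{m\nu}\le F_\nu+1$ except with probability $O(1/\Lambda)$.

By the maximal inequality for nonnegative supermartingales, the probability that $G_\mu>\Lambda G_{m\nu}$ for some $\mu\ge m\nu$ is at most $1/\Lambda$. Hence, outside an event $B$ with $P(B)=O(1/\Lambda)$,

$$G_\mu\le\Lambda e^{F_\nu+1}\qquad\text{for all }\mu\ge m\nu. \tag{4.9}$$

Suppose that (4.9) holds and $\mu\ge m\nu$. The number of hypotheses with $L_\mu(I)\ge N^{-2}$ is at most

$$N^{2/m}G_\mu\le\Lambda e^{F_\nu+3}\le e^{C-1}\le1/\eta .$$

By (4.2), these contribute at most $1$ to $V_\mu$. Each remaining hypothesis has $q_\mu(I)<N^{-2}$, so together they contribute at most $2\Lambda/N\le1$. Thus, outside $B$, we have $V_\mu\le2$ for all $\mu\ge m\nu$.

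Let $V'=\min(V,2)$, which is also a $\bar P$-supermartingale. Let $A$ be the set of steps in $(s,t]$ at which the mean of $V$ increases. Outside $B$ we have $S_A(V)=S_A(V')$. Therefore

$$R_{s,t}(V)=ES_A(V)\le R_{s,t}(V')+E\big[(|S_A(V)|+|S_A(V')|)\,1_B\big].$$

The first term is at most $3(F_s-F_t+\ln3)$ by (3.4). The second is $O(\Lambda)$ by (3.5). ∎

### • D. Upper bounds in the first and third theorems

Call a step $u$ *critical* if $\lfloor F_u/h\rfloor<\lfloor F_{u-1}/h\rfloor$. By (2.2), there are at most $\Lambda/h$ critical steps. Call a step *fast* if it lies in $[u,mu]$ for some critical $u$, and *slow* otherwise. Lemma 2 gives

$$\sum_{\nu\text{ fast}}EK_\nu\le\Lambda+\frac\Lambda h\,\Lambda(1+\ln m)=O(h\Lambda). \tag{4.10}$$

Fix a finite horizon. Divide the steps up to it into maximal intervals $(s,t]$ consisting only of fast steps or only of slow steps. There are at most $2\Lambda/h+1$ such intervals.

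Each interval satisfies

$$F_{\lfloor s/m\rfloor}\le F_s+h. \tag{4.11}$$

Otherwise there would be a critical $u$ with $\lfloor s/m\rfloor<u\le s$. Then $u\le s<mu$, so steps $s$ and $s+1$ would both be fast. This contradicts the fact that a maximal interval begins at step $s+1$.

On the interval $(s,t]$, use the division (4.3) with $C=F_s+2h$. For large $N$ we have $\ln\Lambda+4\le h\le\Lambda$. By (4.11), Lemma 4 applies with $\nu=\lfloor s/m\rfloor$, and it bounds the rise of $V$.

For $X$ there are two cases.

* A slow interval contains no critical step, so $F_s-F_t\le h$. We use (3.4), whose coefficient $C+1$ is at most $\frac12(F_s+F_t)+O(h)$.
* On a fast interval we use (4.4). Its coefficient is $\frac12F_s+h+1$, which is again at most $\frac12(F_s+F_t)+O(h)$.

In both cases,

$$R_{s,t}(U)\le\tfrac12(F_s^2-F_t^2)+O(h)(F_s-F_t)+O(\Lambda\ln\Lambda)+\sum_{\substack{s<\nu\le t\\ \nu\text{ fast}}}EK_\nu .$$

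Add these inequalities over the intervals. The first two terms telescope, to at most $\frac12\Lambda^2+O(h\Lambda)$. The third contributes $O(\Lambda^2\ln\Lambda/h)=O(h\Lambda)$. The fourth is covered by (4.10). The bound does not depend on the horizon, so

$$R\le\tfrac12\Lambda^2+O(h\Lambda).$$

This is the upper bound in Theorem 1. Each rebound of the mean contributes at least $(1-2\varepsilon)\Lambda$ to $R$, so the upper bound in Theorem 3 follows.

## 5. Examples attaining the bounds

### • A. First urn problem

We first allow arbitrary positive a priori credibilities $w_1,\dots,w_N$. Put $W_j=w_1+\dots+w_j$ and $\rho_j=w_j/W_{j-1}$. Let $T_j$ be the entropy of the distribution $(w_1,\dots,w_j)/W_j$.

For a large integer $M$, let $H_j$ say that the fraction of white balls is $(1+\delta_j)/2$, where

$$\delta_1=0,\qquad \delta_j=M^{\,j-N-1}\quad(2\le j\le N). \tag{5.1}$$

Balls are drawn with replacement. The false hypotheses lose their credibility one at a time, beginning with $H_N$. On the time scale of $H_j$, rare runs favor it and lower the mean entropy. The mean recovers when those runs cease to contribute.

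**Lemma 5.** *Let $N$ be large, and let $J$ be a set of indices $j\ge2$ with $3h<\ln(1/\rho_j)\le\Lambda$. For the urns (5.1),*

$$\liminf_{M\to\infty}R\ge\sum_{j\in J}\rho_j\,(T_{j-1}-4h). \tag{5.2}$$

*Proof.* Let $\xi_\nu$ be the number of white balls drawn minus the number of black balls. Under $P$ it is a simple symmetric random walk, and

$$\ln L_\nu(I)=\frac\nu2\ln(1-\delta_I^2)+\xi_\nu\operatorname{artanh}\delta_I .$$

Let $M\to\infty$ with $N$ fixed. By Chebyshev's inequality, $L_\nu(I)\to1$ in probability if $\nu\delta_I^2\to0$, and $L_\nu(I)\to0$ if $\nu\delta_I^2\to\infty$. If $\nu\delta_I^2\to\tau\in(0,\infty)$, the central limit theorem shows that $\ln L_\nu(I)$ tends in distribution to a normal variable with mean $-\tau/2$ and variance $\tau$. The entropy is a bounded continuous function of the likelihood ratios, so these limits determine the limit of its mean.

For $j\in J$, put

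$$\tau_j=2\big(\ln(1/\rho_j)-3h\big)\in(0,2\Lambda],\qquad a_j=\lfloor\tau_j/\delta_j^2\rfloor,\qquad b_j=M/\delta_j^2 .$$

For large $M$, we have $a_j<b_j$ and the intervals $[a_j,b_j]$ are disjoint. Write $T=T_{j-1}$.

At time $b_j$, the likelihood ratios tend to $1$ for $I<j$ and to $0$ for $I\ge j$. Hence $EU_{b_j}\to T$.

At time $a_j$, the limits are the same except for $I=j$. The odds of $H_j$ against all the others tend in distribution to a variable $x$, where $\ln x$ is normal with mean $\ln\rho_j-\tau_j/2$ and variance $\tau_j$. The limiting entropy $U$ satisfies

$$T-U=\frac{x(T+\ln x)}{1+x}-\ln(1+x)\ge x\Big(\frac{T+\ln x}{1+x}-1\Big).$$

Multiplying the normal density of $\ln x$ by $x/\rho_j$ shifts its mean by $\tau_j$. So let $y$ be normal with mean $-3h$ and variance $\tau_j$. Then

$$\lim_{M\to\infty}(EU_{b_j}-EU_{a_j})\ge\rho_j\,E\Big[\frac{T+y}{1+e^y}-1\Big]\ge\rho_j\big(T-T\,E\min(1,e^y)-E|y|-1\big).$$

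The normal tail bound gives $P(y>-h)\le e^{-2h^2/\tau_j}\le1/\Lambda$. Hence

$$E\min(1,e^y)\le e^{-h}+1/\Lambda\le2/\Lambda .$$

Also $T\le\Lambda$ and $E|y|\le3h+\sqrt{2\Lambda}$. The limiting rise on $[a_j,b_j]$ is therefore at least $\rho_j(T-3h-\sqrt{2\Lambda}-3)$. For large $N$ this is at least $\rho_j(T-4h)$. Summing over $J$ proves the lemma. ∎

For equal credibilities, $\rho_j=1/(j-1)$ and $T_{j-1}=\ln(j-1)$. Lemma 5 gives

$$\liminf_{M\to\infty}R\ge\sum_{e^{3h}<k<N}\frac{\ln k-4h}k=\tfrac12\Lambda^2-O(h\Lambda).$$

For $n>2$, add outcomes of probability zero. This completes the proof of Theorem 1.

### • B. Second urn problem

Keep the urns (5.1), and let $\lambda$ satisfy the conditions of Theorem 2. Put $\beta=\lambda/(N-1)$, and choose the credibilities so that

$$W_j=e^{-\beta(N-j)} .$$

Then $w_1=e^{-\lambda}$, and every $\rho_j$ equals $\rho=e^\beta-1$. We have $\beta\to0$, $\rho\ge\beta\ge1/N$ and $\ln(1/\beta)=(1-o(1))\Lambda$. For large $N$, Lemma 5 therefore applies with $J=\{2,\dots,N\}$.

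In the distribution defining $T_j$, every entry except the first is at most $1-e^{-\beta}\le\beta$. These entries have total mass $1-e^{-\beta(j-1)}$. Hence

$$T_j\ge(1-e^{-\beta(j-1)})\ln(1/\beta).$$

Summing the geometric series in (5.2) gives

$$\liminf_{M\to\infty}R\ge(\lambda-e^\beta)\ln(1/\beta)-4h(N-1)\rho=(1-o(1))\lambda\Lambda .$$

Together with (3.2), this proves Theorem 2.

### • C. A hidden-curve problem

We now construct the rebounds of Theorem 3. Fix an integer $r\ge128/\varepsilon^3$. Let $k^*$ be the largest integer with $2^{rk^*}\le N/2$. The index $k$ ranges over the integers with

$$(1-\varepsilon/2)k^*\le k\le k^* .$$

Let $\mathbb F_k$ denote the field with $2^k$ elements. Put $\theta_k=M^{\,k-k^*-1}$, where $M$ will be chosen large after $N$ is fixed.

*The hypotheses.* An observation has one register for each $k$. Under $H_1$ the registers are independent. Register $k$ is blank with probability $1-\theta_k$, and otherwise shows a uniformly distributed point of $\mathbb F_k^2$.

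Class $k$ contains one hypothesis for each of the $2^{rk}$ polynomials of degree less than $r$ over $\mathbb F_k$. This hypothesis agrees with $H_1$, except that a point shown in register $k$ is uniformly distributed on the graph of the polynomial.

The classes contain at most $2N/3$ hypotheses in all. Complete the list with hypotheses concentrated on additional outcomes that are impossible under $H_1$. The first observation refutes these. All $N$ hypotheses have equal a priori credibility.

*Behavior of one class.* Call a run *regular* if, in every register, the first $r+1$ points have distinct abscissas and do not lie on a polynomial of degree less than $r$. The probability of an irregular run is at most

$$\sum_k\Big(\binom{r+1}2+1\Big)2^{-k}=o(1),$$

uniformly in $M$.

Suppose that a run is regular and that register $k$ has shown $l\le r$ points. By interpolation, exactly $2^{k(r-l)}$ members of class $k$ survive, each with likelihood ratio $2^{kl}$. The total for the class remains $2^{rk}$. Point number $r+1$ refutes the whole class.

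Say that the run is *at stage* $(k,l)$ if it is regular, at least one observation has been made, and:

* every register above $k$ has shown more than $r$ points;
* register $k$ has shown $l\le r$ points;
* no register below $k$ has shown a point.

At this stage, the lower classes and $H_1$ have total likelihood ratio at most $2\cdot2^{r(k-1)}$. Their total credibility is thus at most $2^{1-r}$. Dividing the hypotheses into class $k$ and the rest gives

$$U\le\ln2+(1-l/r)\Lambda+2^{1-r}\Lambda\qquad\text{at stage }(k,l). \tag{5.3}$$

At stage $(k,0)$ all surviving hypotheses are equally credible, so

$$U\ge rk\ln2\ge(1-\varepsilon/2-o(1))\Lambda\qquad\text{at stage }(k,0). \tag{5.4}$$

*The mean.* Consider the times

$$s_k=\lfloor M^{-1/2}/\theta_k\rfloor,\qquad t_k=\lfloor(1-\varepsilon/2)r/\theta_k\rfloor .$$

For large $M$ they satisfy $s_k<t_k<s_{k-1}$. At either time, with probability tending to one as $M\to\infty$, all registers above $k$ have shown more than $r$ points and all those below have shown none.

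At time $s_k$, register $k$ has also shown no point, with probability tending to one. By (5.4), $EU_{s_k}\ge(1-\varepsilon)\Lambda$ when $N$ and then $M$ are large.

At time $t_k$, the number $l$ of points in register $k$ tends to a Poisson variable with mean $(1-\varepsilon/2)r$. By Chebyshev's inequality, this variable lies outside $[(1-3\varepsilon/4)r,\,r]$ with probability at most $16/(\varepsilon^2r)\le\varepsilon/8$. Since $2^{1-r}\le\varepsilon/16$, inequality (5.3) gives

$$\limsup_{M\to\infty}EU_{t_k}\le\Big(\frac{3\varepsilon}4+\frac\varepsilon8+\frac\varepsilon{16}+o(1)\Big)\Lambda<\varepsilon\Lambda .$$

Thus the mean rebounds between $t_k$ and $s_{k-1}$ for every $k$ except the smallest. The number of rebounds is at least $\varepsilon k^*/2-1$, and $k^*\sim\Lambda/(r\ln2)$.

*An individual run.* As $M\to\infty$, with probability tending to one, each register shows $r+1$ points before any lower register shows its first. If the run is also regular, it passes from stage $(k,r)$ to stage $(k-1,0)$ for every $k$ except the smallest. By (5.3) and (5.4), each such passage is a rebound. This completes the proof of Theorem 3.

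### • D. Anticipated information gain

Take $N$ outcomes and equal credibilities. Let $p_1(1)=1$. For $I\ge2$, let $p_I(1)=1-\theta$ and $p_I(I)=\theta$, where $0<\theta<1$.

Under $P$ only outcome $1$ occurs. Hence $q_\nu(I)\le1/N$ for $I\ge2$. Also $Z_\nu\to1$, so that $\sum d_\nu=\Lambda$.

At step $\nu$ the observer gives total probability $x_\nu=\theta(1-q_{\nu-1}(1))$ to the other outcomes. Any one of them would identify a single hypothesis and yield $K_\nu\ge\Lambda$. Therefore $g_\nu\ge x_\nu\Lambda$.

On the other hand, $d_\nu=-\ln(1-x_\nu)\le x_\nu/(1-\theta)$. It follows that $\Gamma\ge(1-\theta)\Lambda^2$. Letting $\theta\to0$ completes the proof of Theorem 4.

### • E. A law outside the list

The assumption that the truth is listed cannot be dropped. Take an urn with five white balls out of ten. Let two equally credible hypotheses say that the number of white balls is one and nine, respectively.

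Then $U_\nu=f(\xi_\nu)$, where $f(k)$ is the entropy of two alternatives with odds $9^k$. By Stirling's formula and dominated convergence, $\sqrt{\pi\nu/2}\,EU_\nu$ tends to $\sum_{k\text{ even}}f(k)$ along even $\nu$, and to $\sum_{k\text{ odd}}f(k)$ along odd $\nu$.

The function $f$ is even and decreases with $|k|$. The first limit therefore exceeds the second by at least

$$f(0)-2f(1)=0.693\ldots-0.650\ldots>0 .$$

The mean entropy thus rises by an amount of order $\nu^{-1/2}$ at every sufficiently late even step, and $R=\infty$.

## References and Footnotes

1. S. Watanabe, "Information-theoretical aspects of inductive and deductive inference," *IBM Journal of Research and Development*, **4**, 208 (1960).
2. D. V. Lindley, *Annals of Mathematical Statistics*, **27**, 986 (1956); M. H. DeGroot, *ibid.*, **33**, 404 (1962).
3. A. Francetich and D. Kreps, "Bayesian inference does not lead you astray… on average," *Economics Letters*, **125** (2014).
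4. S. Hart and Y. Rinott, "Posterior probabilities: Nonmonotonicity, asymptotic rates, log-concavity, and Turán's inequality," *Bernoulli*, **28** (2022); arXiv:2209.11728.
5. T. Lattimore, M. Hutter and P. Sunehag, "Concentration and confidence for discrete Bayesian sequence predictors," *Algorithmic Learning Theory* (2013); arXiv:1307.0127. Their $\mathbb E_\mu C_\infty$ is our $\Gamma$.
6. R. J. Solomonoff, *IEEE Transactions on Information Theory*, **24**, 422 (1978).
7. L. E. Dubins, "Rises and upcrossings of nonnegative martingales," *Illinois Journal of Mathematics*, **6**, 226 (1962). For applications to changes of belief, see J. Leike and M. Hutter, "Indefinitely oscillating martingales," arXiv:1408.3169.
8. J. Poland and M. Hutter, "MDL convergence speed for Bernoulli sequences," *Statistics and Computing*, **16** (2006); arXiv:math/0602505.
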